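# Two-Configuration Lower Bounds for the Two-Armed Bandit Problem: Tight to a Factor $\log\log\log n$ under Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much is lost when the minimax regret of a family of two-armed bandits is bounded from below by that of its hardest pair of configurations. The horizon $n$ is known, and the family is dominated and has bounded gaps. If the configurations favoring each arm form a convex set, the loss is at most a factor of order $\log\log\log n$. This order is exact: we construct such a family in which every pair has minimax regret at most $4$, while the minimax regret of the family is asymptotic to $\log_2\log\log n$. If the whole family is convex, the loss is at most a universal constant. If the two sets are convex and all gaps are equal, the hardest pair also determines the possible gain over random guessing up to a universal constant.

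**Key Words:** two-armed bandit, minimax regret, lower bound, two-point method, convexity, random guessing

## 1 Introduction

In the two-armed bandit problem, a player repeatedly chooses one of two arms with unknown reward distributions. The regret is the expected reward lost by not always choosing the better arm. Lai and Robbins [15] obtained asymptotic lower bounds on the regret by a change of measure. Kulkarni and Lugosi [14] obtained finite-time minimax bounds by telling the player that the truth is one of two given configurations. They deduced that in rich families no rule gains appreciably over random guessing. Sharper finite-time bounds based on the Kullback–Leibler divergence appear in [3, 9].

Here we ask how far *any* bound based on two configurations can go. Under convexity, the hardest pair is known to govern hypothesis testing [2, 10, 16] and the estimation of linear functionals [6, 12]. For regret, the closest results are those on the decision-estimation coefficient [4, 7, 8]. They cover much more general decision problems, but leave logarithmic or larger factors between the upper and lower bounds. Their versions for convex classes also require the whole family to be convex. This excludes families with a fixed gap between the means, as in [14], where taking the convex hull can raise the regret from order $\log n$ to order $\sqrt n$.

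We first give an explicit lower bound which is optimal, up to a universal constant, for every pair and every $n$. Our main result concerns dominated families with bounded gaps in which the configurations favoring each arm form a convex set. For these families the bound is attained up to a factor of order $\log\log\log n$ (Theorem 2). An example shows that no bound based on two configurations, or on any fixed number of them, can avoid this factor (Theorem 3). The factor disappears if the whole family is convex (Theorem 4). Finally, for convex sets with a common gap, we prove a converse to the random guessing bounds of [14]: guessing is nearly minimax only if it is nearly minimax for some pair (Theorem 5).

## 2 Formulation and Bounds

A configuration is a pair of distributions on the real line with finite means. Its *gap* is the absolute difference of the means. We write $\Theta=(P_1,P_2)$ and $\Theta'=(Q_1,Q_2)$ for two configurations, and $\Delta,\Delta'$ for their gaps. As in [14], all distributions have densities, written $p_i,q_i$, with respect to one $\sigma$-finite measure $\lambda$.

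At time $t$ an allocation rule selects an arm $\phi_t$ on the basis of the past and receives an independent reward $X_t$ from that arm. Rules may be randomized and may depend on $n$. Let $T_i$ be the number of pulls of arm $i$ up to time $n$. The regret $R_n(\Theta)$ is $\Delta E_\Theta T_i$, where $i$ is the worse arm. For a family $S$ of configurations, put

$$M_n(S)=\inf_{\text{rules}}\ \sup_{\Theta\in S}R_n(\Theta),\qquad M_n^{(2)}(S)=\sup_{\Theta,\Theta'\in S}M_n(\{\Theta,\Theta'\}).$$

Thus $M_n^{(2)}(S)$ is the best lower bound that two configurations can provide.

Let $S_i$ consist of the members of $S$ in which arm $i$ is strictly better. *Throughout, $S_1$ and $S_2$ are nonempty and the gaps in $S$ are bounded.* None of our constants depends on this bound. Configurations are mixed arm by arm:

$$t\Theta+(1-t)\Theta'=\bigl(tP_1+(1-t)Q_1,\ tP_2+(1-t)Q_2\bigr).$$

We say that $S$ has *convex halves* if $S_1$ and $S_2$ are convex. Examples are a pair, a convex family, and the members of a convex family whose gap equals or exceeds a given number.

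For $b\ge1$ define

$$H_b(P,Q)=1-\int p^{b/(b+1)}q^{1/(b+1)}\,d\lambda,\qquad H_{b,i}=H_b(P_i,Q_i).$$

This divergence is jointly convex and takes values in $[0,1]$. In particular, $H_1$ is the squared Hellinger distance. Pensia, Jog and Loh [17] showed that these divergences govern the sample complexity of simple tests with unequal errors. For $\Theta\in S_1$ and $\Theta'\in S_2$, let

$$\Lambda_n(\Theta,\Theta')=\sup_{b\ge1}\ \min\left(\frac{\Delta}{H_{b,2}+1/n},\ \frac{4^{-b}\Delta'}{H_{b,1}+1/n}\right).$$

For $\Theta\in S_2$ and $\Theta'\in S_1$, exchange $H_{b,1}$ and $H_{b,2}$. Let $\Lambda_n(S)$ be the supremum over ordered pairs of both kinds. It is positive and finite.

**Theorem 1** *For every $S$ and $n$, $\ M_n^{(2)}(S)\ge\Lambda_n(S)/64$.*

**Example.** The pairs of [14] have, after relabeling, $P_1=Q_1$ and $\Delta=\Delta'$. Jensen's inequality gives $H_{b,2}\le I/(b+1)$, where $I=\int p_2\log(p_2/q_2)\,d\lambda$. For $nI\le16$, taking $b=1$ gives a bound of order $n\Delta$. For $16<nI<\infty$, taking $4^b=\sqrt{nI}$ gives order $\Delta\log(nI)/I$. The theorem remains informative when $I=\infty$.

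The next two theorems are the main result.

**Theorem 2** *There is a universal constant $C$ such that, for every $S$ with convex halves and every $n\ge16$,*

$$M_n(S)\le C\,\Lambda_n(S)\log\log\log n\le 64C\,M_n^{(2)}(S)\log\log\log n .$$

**Theorem 3** *There is a family $S$, not depending on $n$, with convex halves, rewards in $[-1,4]$ and all gaps equal to $1$, such that $M_n^{(2)}(S)\le4$ for all $n$ and*

$$M_n(S)=(1+o(1))\log_2\log\log n .$$

*Moreover, every subfamily with $r$ members has minimax regret at most $4+2\log_2r$ for all $n$.*

The triple logarithm arises in the same way in both proofs. Before committing to an arm, the player passes tests at about $\log\log n$ confidence levels. The tests can share their observations, so the player pays only for the slowest. Their durations have exponential tails, which contributes the third logarithm.

In two important cases the factor is not needed.

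**Theorem 4** *(a) Suppose each half of $S$ is a Cartesian product of two convex sets of distributions, and the gap is constant on each half. Then $M_n(S)\le800\,\Lambda_n(S)$ for all $n$.*

*(b) Suppose $S$ is convex, and let*

$$\omega_n=\sup\{\min(\Delta,\Delta'):\ \Theta\in S_1,\ \Theta'\in S_2,\ H_{1,1}+H_{1,2}\le1/n\}.$$

*Then, for all $n$,*

$$n\omega_n/512\le M_n^{(2)}(S)\le M_n(S)\le800\,n\omega_n .$$

Part (a) covers every pair with different optimal arms. Hence Theorem 1 determines $M_n^{(2)}(S)$ up to a universal constant for every $S$. Part (a) also covers families with convex halves, a common gap and one known arm. Part (b) is an analogue for regret of the theorem of Donoho and Liu [6].

When all gaps equal $\Delta$, random guessing has regret $n\Delta/2$. Estimates of the regret up to constants say nothing about small gains over this value, so we treat the gain separately. Write

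$$M_n(S)=(1-G_n)\frac{n\Delta}2,\qquad M_n^{(2)}(S)=(1-G_n^{(2)})\frac{n\Delta}2 .$$

Let $\gamma_n$ be the infimum, over $\Theta\in S_1$ and $\Theta'\in S_2$, of the total variation distance $\mathrm{TV}(P_1^n\times P_2^n,\ Q_1^n\times Q_2^n)$.

**Theorem 5** *If $S$ has convex halves and all gaps equal $\Delta>0$, then for every $n\ge2$,*

$$\gamma_n/5600\le G_n\le G_n^{(2)}\le\gamma_n .$$

**Remark.** Convexity cannot be dropped from Theorems 2 and 5. Let $n\ge2$, let $K\ge n^2$ be prime, and let arm 2 pay $0$. Take one configuration for each polynomial $\pi$ over $\mathbb F_K$ of degree at most $n$ whose $n$th coefficient is $0$ or $1$. With probability $1/K$, arm 1 pays $K$ or $-K$, according to this coefficient. Otherwise it pays a fair random sign times a number in $(0,1)$ encoding $(a,\pi(a))$, with $a$ uniform on $\mathbb F_K$. All gaps equal $1$.

One pull of arm 1 separates two configurations with different optimal arms, except with probability at most $n/K$. Hence $M_n^{(2)}\le2$. If the lower coefficients are drawn uniformly, however, $n$ values of $\pi$ reveal nothing about the $n$th coefficient. Hence $M_n\ge(1-n/K)n/2$.

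## 3 Change-of-Measure and Testing Lemmas

The lower bound rests on a stopped version of the change of measure in [14, 15].

**Lemma 1** *For any rule, any $\Theta,\Theta'$, any $b\ge1$ and any $0<N\le n/2$,*

$$4NH_{b,1}+8\left(H_{b,2}+\frac1n\right)E_\Theta T_2+\left(\frac{E_{\Theta'}T_1}N\right)^{1/(b+1)}\ge\frac34 .$$

**Proof.** Let $\mathcal F_t$ be generated by the rule's randomization and the first $t$ rewards, so that $\phi_{t+1}$ is $\mathcal F_t$-measurable. Put

$$Z_t=\prod_{s\le t}\left(\frac{q_{\phi_s}(X_s)}{p_{\phi_s}(X_s)}\right)^{1/(b+1)} .$$

For a stopping time $\tau\le n$ and $A\in\mathcal F_\tau$, we have $E_\Theta[Z_\tau^{b+1};A]\le P_{\Theta'}(A)$.

Let $\sigma$ be the time just before pull number $\lfloor N\rfloor+1$ of arm 1, with $\sigma=n$ if $T_1\le N$. Let $\tau$ be the smaller of $\sigma$ and the first time that $Z_t>4$. Since $E_\Theta[Z_t\mid\mathcal F_{t-1}]=Z_{t-1}(1-H_{b,\phi_t})$,

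$$1-E_\Theta Z_\tau=E_\Theta\sum_{t\le\tau}Z_{t-1}H_{b,\phi_t}\le4NH_{b,1}+4H_{b,2}E_\Theta T_2 .$$

If $Z_\tau\le4$, then $\tau=\sigma$. Thus $E_\Theta Z_\tau$ is at most the sum of the three terms

$$\begin{aligned}
E_\Theta[Z_\tau;\,Z_\tau>4]&\le4^{-b}\le1/4,\\
E_\Theta[Z_\sigma;\,\sigma<n]&\le P_{\Theta'}\{T_1>N\}^{1/(b+1)}\le(E_{\Theta'}T_1/N)^{1/(b+1)},\\
4P_\Theta\{\sigma=n\}&\le4P_\Theta\{T_2\ge n/2\}\le8E_\Theta T_2/n .
\end{aligned}$$

The second line uses Jensen's inequality. Adding the bounds proves the lemma. □

The upper bounds need one statistic that works for all pairs. We obtain it from a minimax theorem, following [2, 10, 16]. Let $g,h$ be continuous concave functions on a compact interval $\mathcal I$, and put

$$D(P,Q)=\int\max_{u\in\mathcal I}\bigl(p\,g(u)+q\,h(u)\bigr)\,d\lambda .$$

**Lemma 2** *Let $\mathcal A,\mathcal B$ be nonempty convex sets of configurations, let $\alpha,\beta$ be affine functions on them, and let $r_1,r_2\ge0$. Suppose that $\sum_ir_iD(P_i,Q_i)\ge\alpha(\Theta)+\beta(\Theta')$ on $\mathcal A\times\mathcal B$. Then there are measurable $f_1,f_2:\mathbb R\to\mathcal I$ and a number $\kappa$ such that, for all $\Theta\in\mathcal A$ and $\Theta'\in\mathcal B$,*

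$$\sum_ir_i\int g(f_i)\,dP_i\ge\alpha(\Theta)+\kappa,\qquad \sum_ir_i\int h(f_i)\,dQ_i\ge\beta(\Theta')-\kappa .$$

**Proof.** The set

$$\mathcal K=\{(u,v,w):u\in\mathcal I,\ \min g\le v\le g(u),\ \min h\le w\le h(u)\}$$

is compact and convex, hence a countable intersection of closed half-spaces. The pairs of measurable maps $(f_i,v_i,w_i):\mathbb R\to\mathcal K$, $i=1,2$, therefore form a convex, weak-\* compact subset of $L^\infty(\lambda)^6$. Consider

$$F=\sum_ir_i\int(p_iv_i+q_iw_i)\,d\lambda-\alpha(\Theta)-\beta(\Theta').$$

For each $(\Theta,\Theta')$, its maximum over the maps is nonnegative.

Kneser's theorem [13] applies to a function on a product of two convex sets that is affine in each variable. If the first set is compact and the function is continuous in the first variable, then the maximum over the first set commutes with the infimum over the second. So a single choice of maps gives $F\ge0$ on $\mathcal A\times\mathcal B$. Replacing $v_i,w_i$ by $g(f_i),h(f_i)$ only increases $F$. Hence

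$$\sup_{\Theta'}\Bigl(\beta(\Theta')-\sum_ir_i\int h(f_i)\,dQ_i\Bigr)\le\inf_\Theta\Bigl(\sum_ir_i\int g(f_i)\,dP_i-\alpha(\Theta)\Bigr),$$

and we take $\kappa$ between the two sides. □

It is convenient to sample in continuous time. A *tape* for an arm is a unit-rate Poisson process on $[0,\infty)$ whose points are marked with independent rewards of that arm. The player generates the points and pulls the arm when a point is first read. Rereading costs nothing. The total length read from one tape is a stopping time for that tape, given the other. By optional stopping, *the expected number of pulls equals the expected length read.*

The next lemma constructs a sequential test of Wald's type [18].

**Lemma 3** *Let $\mathcal A,\mathcal B,\alpha,\beta,r_1,r_2$ be as in the first sentence of Lemma 2, with $\alpha,\beta\ge0$ and $r_1+r_2=1$. Let $b\ge1$ and $L>0$, and suppose that*

$$r_1H_{b,1}+r_2H_{b,2}\ge\alpha(\Theta)+\beta(\Theta')\quad\text{on }\mathcal A\times\mathcal B .$$

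*Then there is a test that reads tape $i$ at speed $r_i$ until a time $\tau\le\infty$, passes or fails if $\tau<\infty$, and satisfies, for $\Theta\in\mathcal A$ and $\Theta'\in\mathcal B$,*

$$\begin{aligned}
P_\Theta\{\text{fail}\}&\le e^{-L},&\qquad P_\Theta\{\tau>t\}&\le e^{L-t\alpha(\Theta)/2},\\
P_{\Theta'}\{\text{pass}\}&\le e^{-bL},&\qquad P_{\Theta'}\{\tau>t\}&\le e^{L-t\beta(\Theta')/2}.
\end{aligned}$$

**Proof.** Take $\mathcal I=[1/4,4]$, $g(u)=1-u$ and $h(u)=(1-u^{-b})/b$. We first check that $D\ge H_b/2$. The supremum of $pg(u)+qh(u)$ over all $u>0$ is

$$p+q/b-(1+1/b)\,p^{b/(b+1)}q^{1/(b+1)},$$

which is nonnegative and integrates to $(1+1/b)H_b$. It corresponds to $u^*=(q/p)^{1/(b+1)}$. If $u^*<1/4$, the supremum is at most $p$, and the value at $1/4$ is at least $3p/4-p/(4b)\ge p/2$. If $u^*>4$, the supremum is at most $q/b$, and the value at $4$ is at least

$$(q/b)\left(1-4^{-b}-3b\,4^{-b-1}\right)\ge q/(2b).$$

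Thus $D\ge H_b/2$.

Apply Lemma 2 with $\alpha/2$ and $\beta/2$, and put

$$W_t=-\kappa t-\sum_{i=1}^2\ \sum_{\text{marks }X\text{ of tape }i\text{ in }[0,r_it]}\log f_i(X).$$

The exponential formula for Poisson processes gives

$$\begin{aligned}
E_\Theta e^{-W_t}&=\exp\Bigl(\kappa t-t\sum_ir_i\int g(f_i)\,dP_i\Bigr)\le e^{-t\alpha(\Theta)/2},\\
E_{\Theta'}e^{bW_t}&=\exp\Bigl(-b\kappa t-bt\sum_ir_i\int h(f_i)\,dQ_i\Bigr)\le e^{-bt\beta(\Theta')/2}.
\end{aligned}$$

Stop when $|W_t|\ge L$, and pass if $W_t\ge L$. Since $W$ has stationary independent increments, $e^{-W}$ is a supermartingale under $\Theta$, and $e^{bW}$ is one under $\Theta'$. The maximal inequality gives the two error bounds. Markov's inequality at time $t$ gives the two tail bounds, where for $\Theta'$ we use $\min(1,e^{bz})\le e^z$. □

We now assemble tests into a rule. Let $S$ have convex halves and fix $\rho>0$. Write $x=\rho/\Delta$ for $\Theta\in S_1$ and $y=\rho/\Delta'$ for $\Theta'\in S_2$. Then $1/x$ and $1/y$ are affine. With $b_j=2^j$, define the convex sets

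$$\mathcal A=\{\Theta\in S_1:x\le n\},\qquad \mathcal B_j=\{\Theta'\in S_2:4^{b_j}y\le n\},\quad j\ge0 .$$

If $\mathcal A$ or $\mathcal B_0$ is empty, then always pulling a suitable fixed arm gives $M_n(S)\le4\rho$, which suffices in every application below. The same holds with the arms exchanged. We therefore assume that these sets are nonempty. Let $J$ be the largest index with $\mathcal B_J\neq\emptyset$.

A *trial of arm 1* runs a finite sequence of tests. It ends in failure as soon as one of them fails, and pulls arm 1 forever if all pass. We say that it has *cost* $K\ge1$ if the following hold.

1. Under each $\Theta\in\mathcal A$, it fails with probability at most $1/2$, and its expected number of pulls of arm 2 is at most $Kx$.
2. Under each $\Theta'\in S_2$, the expected number of pulls of arm 1 among its first $n$ pulls is at most $Ky$.

Trials of arm 2 are defined symmetrically. If both arms have trials of cost $K$, then

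$$M_n(S)\le4K\rho. \tag{1}$$

To see this, alternate the two trials, using fresh tapes after each failure, until $n$ pulls have been made. This happens almost surely, since each trial makes a pull with a fixed positive probability. Configurations with gap below $\rho/n$ have regret at most $\rho$. Under any other configuration, each of the two trials is started at most twice in expectation, and each start contributes at most $K\rho$ to the regret.

All our hypotheses are symmetric in the arms, so we construct only trials of arm 1.

**Lemma 4** *Let $0\le k\le J$. Suppose that for each $j=k,\dots,J$ there are $c_j\in(0,1]$ and speeds $r_1,r_2\ge0$, depending on $j$ and summing to $1$, such that*

$$r_1H_{b_j,1}+r_2H_{b_j,2}\ge\frac{r_2}{c_jx}+\frac{r_1}{4^{b_j}y}\qquad\text{on }\mathcal A\times\mathcal B_j. \tag{2}$$

*If $k>0$, suppose also that $\mathcal B_k=S_2$ and that $r_1=0$ at $j=k$. Put $L_j=10+2\log(j-k+1)$. Then arm 1 has a trial of cost $\max(100,\Gamma)$, where*

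$$\Gamma=\min\Bigl(22+6\log(J+1),\ \ 2\sum_{j:\,r_2>0}c_j(L_j+1)\Bigr).$$

**Proof.** Let test $j$ be given by Lemma 3 with $b=b_j$, $L=L_j$, and $\alpha,\beta$ equal to the two terms on the right of (2). Run tests $k,\dots,J$ in order, each from the beginning of the *same* two tapes. Each test is a function of the tapes, so it is defined whether or not the trial reaches it.

Let $\Theta\in\mathcal A$. The trial fails with probability at most $\sum_je^{-L_j}<1/2$. The length $\ell_j$ of tape 2 needed by test $j$ is zero if $r_2=0$, and in all cases

$$P_\Theta\{\ell_j>2c_jx(L_j+s)\}\le e^{-s},\qquad s\ge0 .$$

The expected number of pulls of arm 2 is at most $E_\Theta\max_j\ell_j$. By the union bound, this is at most $2x(L_J+\log(J+1)+1)$. It is also at most $\sum_jE_\Theta\ell_j$. Hence it is at most $\Gamma x$.

Now let $\Theta'\in S_2$. If $\Theta'\notin\mathcal B_0$, then $n<4y$ and there is nothing to prove. Otherwise let $l\ge k$ be the largest index with $\Theta'\in\mathcal B_l$. For $k\le j\le l$, the length $\ell'_j$ of tape 1 needed by test $j$ satisfies

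$$P_{\Theta'}\{\ell_j'>2\cdot4^{b_j}y(L_j+s)\}\le e^{-s}.$$

Thus test $k$ contributes at most $88y$ expected pulls of arm 1 if $k=0$, and none if $k>0$.

For $k<j\le l$, the $L^2$ norm of $\ell_j'$ is at most $3L_j4^{b_j}y$. Test $j$ is reached only if test $j-1$ passes, which has probability at most $e^{-5b_j}$. By the Cauchy–Schwarz inequality, these tests together contribute at most

$$3y\sum_{j>k}L_j4^{b_j}e^{-5b_j/2}\le3y\sum_{j\ge1}\bigl(10+2\log(j+1)\bigr)e^{-2^j}\le6y .$$

Finally, test $l$ passes with probability at most $e^{-10b_l}\le4^{-b_{l+1}}<y/n$. All later pulls therefore contribute at most $y$. The total is at most $95y$. □

## 4 Proofs of Theorems 1–5

**Proof of Theorem 1.** Let $\Theta\in S_1$ and $\Theta'\in S_2$; the other case is symmetric. In Lemma 1 take $N=1/(16(H_{b,1}+1/n))$. The first term is at most $1/4$, so one of the other two is at least $1/4$. That is,

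$$E_\Theta T_2\ge\frac1{32(H_{b,2}+1/n)}\qquad\text{or}\qquad E_{\Theta'}T_1\ge\frac{4^{-b}}{64(H_{b,1}+1/n)} .$$

Multiply by the respective gaps and take suprema. □

**Proof of Theorem 2.** Take $\rho=2\Lambda_n(S)$. Let $\Theta\in\mathcal A$, $\Theta'\in S_2$ and $b\ge1$, with $4^by\le n$. By the definition of $\Lambda_n$, either $H_{b,2}+1/n\ge2/x$ or $H_{b,1}+1/n\ge2/(4^by)$. Hence

$$H_{b,2}\ge\frac1x\qquad\text{or}\qquad H_{b,1}\ge\frac1{4^by}. \tag{3}$$

As in Chernoff's sequential designs [5], we choose the speeds by duality. For $b=b_j$, the functions $H_{b,1}-1/(4^by)$ and $H_{b,2}-1/x$ are convex on $\mathcal A\times\mathcal B_j$. So the points of $\mathbb R^2$ that dominate their pair of values at some $(\Theta,\Theta')$ form a convex set. By (3), this set misses the open negative quadrant. A separating line gives speeds $r_1,r_2$ satisfying (2) with $c_j=1$. Lemma 4, with $k=0$, then gives a trial of cost

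$$\max\bigl(100,\ 22+6\log(J+1)\bigr).$$

Let $y_0=\inf_{S_2}y>0$. If $y_0\ge(4n)^{-2}$, then $4^{2^J}\le16n^3$. The cost is then at most a universal constant times $\log\log\log n$.

If $y_0<(4n)^{-2}$, we use a different trial, consisting of a single test. Define $b>1$ by $4^b=y_0^{-1/2}$, and choose $\Theta^*\in S_2$ with $y(\Theta^*)\le2y_0$. Given $\Theta'\in S_2$, put

$$\Theta''=(1-\eta)\Theta'+\eta\Theta^*,\qquad\eta=1/(2n).$$

Then $4^by(\Theta'')\le4n\sqrt{y_0}<1$. For $\Theta\in\mathcal A$, statement (3) applies to $(\Theta,\Theta'')$, and its second alternative is impossible because $H_b\le1$. Since $q_2''\ge(1-\eta)q_2$, we obtain

$$H_b(P_2,Q_2)\ge H_b(P_2,Q_2'')-\eta\ge\frac1x-\frac1{2n}\ge\frac1{2x}.$$

Apply Lemma 3 on $\mathcal A\times S_2$ with $r_2=1$, $\alpha=1/(2x)$, $\beta=0$ and $L=10$. The test never pulls arm 1. Under $\Theta$, it fails with probability at most $e^{-10}$ and has expected length at most $44x$. Under $\Theta'$, it passes with probability at most $e^{-10b}\le y_0^2\le y/n$. This trial has cost $44$.

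In both cases (1) gives the first inequality of the theorem. The second follows from Theorem 1. □

**Proof of Theorem 3.** Put $\epsilon_j=2^{-j!}$. Let $U=\sum_{i\ge1}\xi_i2^{-i}$ have independent binary digits, and let $\pm U$ denote $U$ times an independent fair sign. Define configurations as follows.

- Under $\Theta_0$, arm 1 pays $1$, and arm 2 pays $\pm U$ with fair digits.
- Under $\Theta_j$, $j\ge1$, arm 1 pays $0$ or $2$ with probability $\epsilon_j/2$ each, and $1$ otherwise. Arm 2 pays $4$ with probability $1/2$. Otherwise it pays $\pm U$, where $P\{\xi_i=1\}$ equals $\epsilon_i$ for $i\le j$ and $1/2$ for $i>j$.

Let $S$ consist of $\Theta_0$ and all finite mixtures $\Theta_w=\sum_{j\ge1}w_j\Theta_j$. The means are $(1,0)$ under $\Theta_0$ and $(1,2)$ under every $\Theta_w$. Thus the halves are convex and all gaps are $1$. The family is dominated by Lebesgue measure plus counting measure on $\{0,1,2,4\}$.

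Call a reward a *flag* if it is $0$ or $2$ from arm 1, or $4$ from arm 2. Flags do not occur under $\Theta_0$.

*Upper bounds.* For a finite set $\mathcal D$ of digit positions, consider the following rule. Pull arm 2 until every digit in $\mathcal D$ has taken the value $1$ at least twice, and then pull arm 1. If a flag ever appears, pull arm 2 from then on.

Let $\epsilon_w=\sum_jw_j\epsilon_j$. Under $\Theta_w$, let $\theta_d$ be the probability that $\xi_d=1$ in a reward of arm 2, given that the reward is not a flag. The probability of seeing $\xi_d=1$ twice before a flag is at most $\theta_d^2$. The mean wait for a flag from arm 1 is $1/\epsilon_w$. Therefore

$$R_n(\Theta_w)\le\theta_d^2\min(n,1/\epsilon_w)\qquad\text{for each }d\in\mathcal D. \tag{4}$$

Let $d(w)$ be the least $d$ with $\epsilon_d\le\sqrt{\epsilon_w}$. For $d\le d(w)$ we have $\epsilon_w\ge\sqrt{\epsilon_w}\sum_{j<d}w_j$, and so

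$$\theta_d\le\tfrac12\sum_{j<d}w_j+\epsilon_d\le\tfrac32\max(\sqrt{\epsilon_w},\,\epsilon_d). \tag{5}$$

In particular, $R_n(\Theta_w)\le9/4$ whenever $d(w)\in\mathcal D$.

A subfamily lying in one half has minimax regret zero. For any other finite subfamily, let $\mathcal D$ consist of the values $d(w)$ of its mixtures. Under $\Theta_0$, the mean wait until every digit in $\mathcal D$ has equaled $1$ at least once is at most

$$\sum_{t\ge0}\min(1,|\mathcal D|2^{-t})\le2+\log_2|\mathcal D| .$$

Hence $R_n(\Theta_0)\le4+2\log_2|\mathcal D|$. This proves the claims for pairs and for $r$ configurations.

For the whole family, let $n$ be large and let $m$ be the largest integer with $2^{m!}\le n/2$. Then $\log_2m\sim\log_2\log\log n$. Take $\mathcal D=\{1,\dots,m+1\}$. If $d(w)>m+1$, then (4) and (5) give $R_n(\Theta_w)\le\frac94n\epsilon_{m+1}^2\le\frac94$. So every mixture has regret at most $9/4$. Also

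$$R_n(\Theta_0)\le\sum_{t\ge0}\min\bigl(1,(m+1)(t+1)2^{-t}\bigr)=(1+o(1))\log_2m .$$

*Lower bound.* Let $s=\lfloor\log_2(m/\log m)\rfloor$, so that $s\sim\log_2m$. It suffices to show that every rule with $R_n(\Theta_j)\le s$ for all $j\ge1$ has $R_n(\Theta_0)\ge(1-o(1))s$, uniformly over such rules.

For $m/2<j\le m$, let $A_j$ be the event that the rule makes pull number $2^{j!}$ of arm 1 by time $n$ and that, up to and including this pull,

- no flag has appeared,
- arm 2 has been pulled at most $s$ times, and
- every reward of arm 2 has had $\xi_j=0$.

We bound the likelihood ratio of $\Theta_j$ to $\Theta_0$ at that time, on $A_j$. The pulls of arm 1 contribute $(1-\epsilon_j)^{1/\epsilon_j}\ge1/4$. Each pull of arm 2 contributes at least

$$(1-\epsilon_j)\prod_{i<j}2\epsilon_i\ge2^{-2(j-1)!},$$

because $\sum_{i<j}i!\le2(j-1)!$. For large $n$ we have $j\ge4s$, and hence

$$s\ge R_n(\Theta_j)\ge2^{j!}P_{\Theta_j}(A_j)\ge\tfrac14\,2^{j!-2s(j-1)!}P_{\Theta_0}(A_j)\ge\tfrac14\,2^{j!/2}P_{\Theta_0}(A_j).$$

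Under $\Theta_0$, draw the first $s$ rewards of arm 2 in advance. Except with probability at most $(1-2^{-s})^{m/2}\le m^{-1/2}$, some digit $j\in(m/2,m]$ is zero in all of them. If this happens and $T_2\le s$, then $A_j$ occurs, since $n-s\ge n/2\ge2^{j!}$. Therefore

$$P_{\Theta_0}\{T_2\le s\}\le m^{-1/2}+4s\sum_{j>m/2}2^{-j!/2}=o(1),$$

and $R_n(\Theta_0)\ge(1-o(1))s$. □

**Proof of Theorem 4.** (a) Take $\rho=2\Lambda_n(S)$. Now $x$ and $y$ are constants, $\mathcal A=S_1$, and $\mathcal B_j=S_2$ for $j\le J$. For each such $j$, one of the two alternatives in (3) holds for all pairs at $b=b_j$. Otherwise, we could take the distributions of arm 2 from a pair violating the first alternative, and those of arm 1 from a pair violating the second. The resulting pair would violate (3).

Let $k$ be the largest $j\le J$ for which the first alternative holds for all pairs. Use $r_2=1$ at $j=k$ and $r_1=1$ for $j>k$. If there is no such index, take $k=0$ and $r_1=1$ throughout. Then (2) holds with $c_j=1$, and $\Gamma\le22$. Lemma 4 and (1) give $M_n(S)\le400\rho$.

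(b) Taking $b=1$ shows that $\Lambda_n(S)\ge n\omega_n/8$, so Theorem 1 gives the lower bound.

For the upper bound, let $\Theta\in S_1$, $\Theta'\in S_2$ and $0<\delta\le\min(\Delta,\Delta')$. Put

$$t_0=\frac{\Delta'}{\Delta+\Delta'},\qquad t_\pm=\frac{\Delta'\pm\delta}{\Delta+\Delta'},\qquad\Theta^\pm=t_\pm\Theta+(1-t_\pm)\Theta' .$$

Then $\Theta^+\in S_1$ and $\Theta^-\in S_2$, and both have gap $\delta$. By the Cauchy–Schwarz inequality, their densities satisfy

$$p_i^++p_i^-=2\bigl(t_0p_i+(1-t_0)q_i\bigr)\ge2t_0(1-t_0)(\sqrt{p_i}+\sqrt{q_i})^2 .$$

Therefore

$$H_1(P_i^+,P_i^-)\le\frac12\int\frac{(p_i^+-p_i^-)^2}{p_i^++p_i^-}\,d\lambda\le\frac{(t_+-t_-)^2}{2t_0(1-t_0)}H_{1,i}=\frac{2\delta^2}{\Delta\Delta'}H_{1,i}. \tag{6}$$

Taking $\delta$ small shows that $\omega_n>0$.

Now take $\delta=2\omega_n$ and $\rho=n\delta$. On $\mathcal A\times\mathcal B_j$ both gaps are at least $\delta$. Since $\delta>\omega_n$, the left sides of (6) for $i=1,2$ sum to more than $1/n$. Thus $H_{1,1}+H_{1,2}\ge n/(2xy)$.

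Jensen's inequality gives $1-H_b\le(1-H_1)^{2/(b+1)}\le1-H_1/b$. Using $x\le n$ and $4^by\le n$, we obtain, for $b=b_j$,

$$\frac{H_{b,1}+H_{b,2}}2\ge\frac n{4bxy}\ge\frac1{8b}\left(\frac{4^b}x+\frac1y\right).$$

Since $4b\le4^b$, this implies (2) with $r_1=r_2=1/2$ and $c_j=4b_j4^{-b_j}$. With $k=0$,

$$\Gamma\le2\sum_{j\ge0}4b_j4^{-b_j}\bigl(11+2\log(j+1)\bigr)<40 .$$

Lemma 4 and (1) give $M_n(S)\le400\rho=800\,n\omega_n$. □

**Proof of Theorem 5.** For $\Theta\in S_1$, $\Theta'\in S_2$ and $t\le n$,

$$P_\Theta\{\phi_t=2\}+P_{\Theta'}\{\phi_t=1\}\ge1-\mathrm{TV}(P_1^n\times P_2^n,\ Q_1^n\times Q_2^n).$$

Summing over $t$ gives $G_n^{(2)}\le\gamma_n$. Clearly $0\le G_n\le G_n^{(2)}$. It remains to prove the first inequality when $\gamma_n>0$.

Put $\epsilon=\gamma_n/20$. Define $D$ using $\mathcal I=[-1,1]$, $g(u)=u-\epsilon u^2$ and $h(u)=-u-\epsilon u^2$. We first show that

$$D(P,Q)\le\epsilon/n\quad\Longrightarrow\quad\mathrm{TV}(P^n,Q^n)<10\epsilon. \tag{7}$$

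Two-sided estimates of the distance between product measures are given in [1]. We include a direct proof of the bound needed here.

Let $z=(p-q)/(p+q)$, and take expectations under $\nu=(P+Q)/2$. Then $Ez=0$ and

$$D(P,Q)=2E\max_{|u|\le1}(zu-\epsilon u^2)\ge E\bigl[|z|;\,|z|>2\epsilon\bigr]+\frac1{2\epsilon}E\bigl[z^2;\,|z|\le2\epsilon\bigr].$$

Centering the two parts of $z$ gives $z=z'+z''$, with both terms of mean zero, $E|z'|\le2\epsilon/n$ and $E(z'')^2\le2\epsilon^2/n$.

For independent $X_s\sim\nu$, let $V_t=\prod_{s\le t}(1+z(X_s))$. Let $\tau$ be the smaller of $n$ and the first time that $V_t>2$. Then $(1-V_n)_+\le|V_\tau-1|$, and

$$V_\tau-1=\sum_{t\le\tau}V_{t-1}z'(X_t)+\sum_{t\le\tau}V_{t-1}z''(X_t).$$

The first sum has $L^1$ norm at most $2\epsilon$, since $EV_{t-1}=1$. The second has orthogonal terms and $L^2$ norm at most $2\sqrt2\,\epsilon$. Hence $\mathrm{TV}(P^n,\nu^n)=E(1-V_n)_+<5\epsilon$. The same holds for $Q$, proving (7).

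By (7) and the definition of $\gamma_n$, every pair in $S_1\times S_2$ has $D(P_i,Q_i)>\epsilon/n$ for some $i$. Apply Lemma 2 with $r_1=r_2=1/2$ and $\alpha=\beta=\epsilon/(4n)$. Its conclusion forces $|\kappa|\le1$.

The rule chooses its first $k=\lfloor n/2\rfloor$ arms by fair coin tosses and records $Y_t=f_{\phi_t}(X_t)-\kappa$. These variables are i.i.d., with $|Y_t|\le2$. Their mean $\mu$ is positive on $S_1$ and negative on $S_2$, and their variance $\sigma^2$ satisfies

$$|\mu|\ge\epsilon\left(\sigma^2+\frac1{4n}\right). \tag{8}$$

We need a bounded statistic whose mean has exactly the sign of $\mu$. We use a leave-one-out sum, a form that goes back to Hoeffding [11]. Let

$$B=\Bigl(8+\bigl(\textstyle\sum_sY_s\bigr)^2+\sum_sY_s^2\Bigr)^{1/2},\qquad\psi=\sum_{t=1}^k\frac{Y_t}{B_t},$$

where $B_t$ is $B$ with $Y_t$ replaced by $0$. The triangle inequality gives $|B-B_t|\le\sqrt2\,|Y_t|\le B_t$. Therefore

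$$|\psi|\le\frac{|\sum_tY_t|}B+2\sqrt2\,\frac{\sum_tY_t^2}{B^2}<4 .$$

Since $B_t$ is independent of $Y_t$, we have $E\psi=k\mu\,E(1/B_1)$, which has the sign of $\mu$.

Put $a=k|\mu|$. By (8) and $k\ge n/3$, we have $k\sigma^2\le a/\epsilon$ and $a\ge\epsilon/12$. Also $EB_1^2\le8+2k\sigma^2+a^2$. Jensen's inequality now gives

$$|E\psi|\ge\left(\frac8{a^2}+\frac2{\epsilon a}+1\right)^{-1/2}\ge\frac\epsilon{35}.$$

For the remaining $n-k\ge n/2$ steps, the rule commits to arm 1 with probability $1/2+\psi/8$, and to arm 2 otherwise. It chooses the worse arm with probability at most $1/2-\epsilon/280$. Its regret is thus at most $(1-\epsilon/280)\,n\Delta/2$, and $G_n\ge\gamma_n/5600$. □
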